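# A Convexity Proof of the Threshold Theorem for the Feedback Loop of Statistical Discrimination

Claude

*Autonomous unpublished manuscript*

In the hiring model of Baek and Makhdoumi, a firm evaluates a group more accurately when it has recently hired more of its members. Their main theorem says that, unless the firm is too selective, there are two stable long-run outcomes, separated by a threshold on the initial evaluation noise. We give a short, self-contained proof of the full theorem. When the state is taken to be the standardized hiring cutoff, the dynamics become $z_{t+1}=\tau g(z_t)$, where $\tau$ is the hiring threshold and $g$ does not depend on $\tau$. One differentiation shows that $g$ is strictly convex and superlinear, and the theorem follows by intersecting a convex curve with a line. The argument needs no Gaussian tail bounds and no separate estimates for small and large $\tau$. It also gives a formula for the critical hiring threshold and determines the dynamics at that value.

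## 1. Introduction

A firm that learns from its own hires can become trapped by its earlier decisions. If it hires few members of a group, it learns little about how to assess them. Its estimates of their skill then stay close to the population mean, so still fewer of them clear a selective bar. Baek and Makhdoumi (n.d.), henceforth BM, formalize this mechanism. Their Theorem 1 shows that two groups of the same size and skill distribution can have entirely different long-run hiring rates because of an arbitrarily small initial difference.

BM study the map that sends one period's noise variance to the next. They remark that convexity would bound the number of its fixed points, but that the map lacks this property. Our observation is that the obstacle comes from the choice of state variable. Written in terms of the standardized hiring cutoff, the same process has a convex update for all parameter values.

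**Model summary.** In each period, a firm sees a noisy signal of every applicant's skill and hires those whose posterior mean exceeds $\tau$. The next period's noise variance is a negative power of the mass hired. A limit of the hiring rate is called *active* if it is positive and *inactive* if it is zero.

### 1.1. Summary of Results

**A convex update.** The standardized cutoff satisfies $z_{t+1}=\tau g(z_t)$, where $g>1$ increases to infinity. If $h$ is the normal hazard rate and $b$ is the exponent in the noise update, then

$$g'=\frac b2\,h\,\Big(g-\frac1g\Big).$$

The right side increases to infinity, so $g$ is strictly convex and superlinear (Lemma 1).

**Convergence to two steady states.** Active steady states correspond to intersections of the fixed curve $g$ with the line $z/\tau$. There are two, one, or none according as $\tau$ is below, at, or above $\bar\tau=\max_{z\ge0} z/g(z)$. Monotone convergence then gives all of BM's theorem (Theorem 1).

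### 1.2. Implications

**Fewer steps.** The only earlier proof we know is the one in Appendix A of BM. It has five steps:

1. It bounds the number of fixed points by counting the stationary points of an auxiliary function. This requires showing that two further functions are monotone in opposite directions.
2. It uses a Gaussian tail inequality to exclude fixed points when $\tau$ is large.
3. It uses that inequality again to control the update when the variance is large.
4. It constructs a test point to produce fixed points when $\tau$ is small.
5. It joins the two regimes by monotonicity in $\tau$.

We keep one classical ingredient of the first step, the monotonicity of $h$, and prove it in one line. The identity above replaces the rest of step 1 and all of step 3. Steps 2, 4 and 5 disappear because $\tau$ enters the update only as a multiplier.

**Additional conclusions.** The proof identifies $\bar\tau$ as the solution of a one-variable maximization. It also covers $\tau=\bar\tau$, which BM's statement omits, and applies to a wider class of noise updates.

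### 1.3. Related Literature

**Relation to Baek and Makhdoumi.** The model, the threshold theorem, and the conclusions about group size and interventions are due to BM. Two of our expressions also occur in their paper. The cutoff $\tau\sqrt{1+\sigma^2}$ is an abbreviation in the proof of their Lemma 1. The ratio $z/g(z)$, written as a function of the hiring rate, is the break-even threshold in their Eq. (7), which they use to study competition between groups. Our contribution is to iterate the cutoff itself and to show that its update is convex.

**Statistical discrimination.** Unequal signal quality as a source of discrimination goes back to Phelps (1972). Emelianov et al. (2022) study it in a static selection problem, and Komiyama and Noda (2024) obtain persistent discrimination in a bandit model of learning from hires. In a different model of repeated Bayesian evaluation, Skinner (2019) finds a stable and an unstable fixed point that vanish together at a critical noise level. There the fixed points solve a quadratic equation.

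**Hazard rates.** The increasing hazard rate of the normal distribution is a standard instance of log-concavity; see Bagnoli and Bergstrom (2005). The integral formula for the Mills ratio that we use to prove it is classical, as is the monotone iteration argument for increasing maps of an interval.

Section 2 recalls the model, and Section 3 states the theorem and its consequences. Section 4 treats other noise updates, and Section 5 concludes. All proofs are in the appendices, and none relies on a result of BM.

## 2. Model

Fix a group size $P>0$, an exponent $b>0$, and a hiring threshold $\tau>0$. Let $\phi$ be the standard normal density and $Q(z)=\int_z^\infty\phi(s)\,ds$ its upper tail.

**Observation and hiring rule.** In period $t=1,2,\dots$, a new pool of mass $P$ applies. An applicant has skill $S_t\sim\mathcal N(0,1)$, and the firm sees $O_t=S_t+\epsilon_t$ with independent noise $\epsilon_t\sim\mathcal N(0,\sigma_t^2)$. The applicant is hired when $\mathbb E[S_t\mid O_t]=O_t/(1+\sigma_t^2)$ exceeds $\tau$. Since $O_t\sim\mathcal N(0,1+\sigma_t^2)$, the hiring rate is

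$$q_t=Q\Big(\tau\sqrt{1+\sigma_t^2}\Big).\tag{1}$$

**Noise dynamics.** Starting from a rate $q_0\in[0,1]$, the variance follows

$$\sigma_{t+1}^2=(Pq_t)^{-b}.\tag{2}$$

If $q_0=0$, then $\sigma_t^2=\infty$ and $q_t=0$ forever. We also allow the process to start directly from any $\sigma_1^2\in[0,\infty]$.

**Steady states.** A *steady state* is the limit $q_\infty$ of some trajectory $(q_t)$. It is *active* if $q_\infty>0$ and *inactive* otherwise. It is *stable* if $q_t\to q_\infty$ for every $q_0\in[0,1]$ sufficiently close to $q_\infty$.

**Remark 1.** BM write $b\in\mathbb R_+$, and their proof takes $b>0$. This is necessary: at $b=0$ there is no feedback, and the hiring rate is the positive constant $Q(\tau\sqrt2)$.

## 3. Steady State Convergence Analysis

Define the *standardized cutoff* $z_t=\tau\sqrt{1+\sigma_t^2}$. It is the number of standard deviations by which a signal must exceed its mean for the applicant to be hired. By (1) and (2), for $t\ge1$,

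$$q_t=Q(z_t),\qquad z_{t+1}=\tau g(z_t),\qquad\text{where}\quad g(z)=\sqrt{1+(PQ(z))^{-b}}.\tag{3}$$

**LEMMA 1.** *On $[0,\infty)$, the function $g$ is strictly increasing and strictly convex, and $g(z)/z\to\infty$ as $z\to\infty$.*

The first two cases of the next result contain Theorem 1 of BM. The third is the boundary case.

**THEOREM 1.** *For any $P,b>0$, the maximum*

$$\bar\tau=\max_{z\ge0}\frac{z}{\sqrt{1+(PQ(z))^{-b}}}$$

*exists and is positive, and the following hold.*

- *If $\tau>\bar\tau$, then $q_t\to0$ from every initial condition. The inactive state is therefore stable and is the only steady state.*

- *If $\tau<\bar\tau$, there are exactly three steady states, $0<\bar q<q_*$. The states $0$ and $q_*$ are stable, and $\bar q$ is not. With $\bar\sigma^2=(P\bar q)^{-b}$,*

$$\lim_{t\to\infty}q_t=\begin{cases}q_*&\text{if }\sigma_1^2<\bar\sigma^2,\\ \bar q&\text{if }\sigma_1^2=\bar\sigma^2,\\ 0&\text{if }\sigma_1^2>\bar\sigma^2.\end{cases}\tag{4}$$

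- *If $\tau=\bar\tau$, then (4) holds with $q_*=\bar q>0$, and only the inactive state is stable.*

BM's conclusions about group size and interventions follow from the same picture.

### 3.1. Impact of Group Size

Increasing $P$ lowers the curve $g$, which moves its two intersections with the line apart.

**PROPOSITION 1.** *Fix $b$. The threshold $\bar\tau(P)$ is strictly increasing in $P$. If $P<P'$ and $\tau<\bar\tau(P)$, then $\bar\sigma^2(P)<\bar\sigma^2(P')$ and*

$$\bar q(P')<\bar q(P)<q_*(P)<q_*(P').$$

### 3.2. Interventions

Suppose an intervention sets a group's hiring rate for one period and is then removed.

**PROPOSITION 2.** *Let $\tau<\bar\tau(P)$. An intervention at rate $q$ leads to $q_*(P)$ if and only if $q>\bar q(P)$. In particular, it suffices to match the stable active rate of any other group that has the same $\tau$ and $b$.*

## 4. Extension: What If the Noise Is Not a Power Law?

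Replace (2) by $\sigma_{t+1}^2=V(Pq_t)$, where $V:(0,\infty)\to(0,\infty)$ is continuously differentiable, and set $V(0)=\infty$. The role of $b$ is now played by the elasticity $\beta(n)=-nV'(n)/V(n)$.

**PROPOSITION 3.** *Suppose $\beta$ is positive and nonincreasing. Then Lemma 1 and Theorem 1 hold with $g(z)=\sqrt{1+V(PQ(z))}$, $\bar\tau=\max_{z\ge0}z/g(z)$, and $\bar\sigma^2=V(P\bar q)$.*

For example, $V(n)=c+n^{-b}$ with $c\ge0$ has $\beta(n)=b/(1+cn^b)$. The threshold behavior therefore persists when part of the noise cannot be removed by any amount of hiring.

## 5. Conclusion

In terms of the standardized cutoff, BM's process iterates a multiple of one increasing, strictly convex, superlinear function. Superlinearity yields a critical hiring threshold, convexity yields exactly two fixed points below it, and monotonicity determines where each trajectory ends. We have not addressed BM's extensions with competition or applicant effort, in which the update no longer has the form (3).

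## References

J. Baek and A. Makhdoumi. The feedback loop of statistical discrimination. Manuscript, n.d. Available among the accepted papers of the EAAMO conference, conference.eaamo.org.

M. Bagnoli and T. Bergstrom. Log-concave probability and its applications. *Economic Theory*, 26(2):445–469, 2005.

V. Emelianov, N. Gast, K. P. Gummadi, and P. Loiseau. On fair selection in the presence of implicit and differential variance. *Artificial Intelligence*, 302:103609, 2022.

J. Komiyama and S. Noda. On statistical discrimination as a failure of social learning: A multiarmed bandit approach. *Management Science*, 2024.

E. S. Phelps. The statistical theory of racism and sexism. *American Economic Review*, 62(4):659–661, 1972.

B. Skinner. First-order transition in a model of prestige bias. *arXiv preprint arXiv:1910.05813*, 2019.

## Appendix A: Proofs for Section 3

### Proof of Lemma 1

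Since $Q$ decreases strictly to $0$, the function $g>1$ increases strictly to $\infty$. The hazard rate $h=\phi/Q$ is positive and increasing, because

$$\frac1{h(z)}=\int_0^\infty\frac{\phi(z+s)}{\phi(z)}\,ds=\int_0^\infty e^{-zs-s^2/2}\,ds$$

decreases in $z$. Differentiating $g^2-1=(PQ)^{-b}$ gives $2gg'=bh\,(g^2-1)$, that is,

$$g'=\frac b2\,h\,\Big(g-\frac1g\Big).\tag{5}$$

The factor $g-1/g$ is positive and increases strictly to $\infty$, so the same is true of $g'$. Hence $g$ is strictly convex and $g(z)/z\to\infty$. ■

### Proof of Theorem 1

The ratio $z/g(z)$ is continuous on $[0,\infty)$, is positive for $z>0$, and tends to $0$ at infinity by Lemma 1. It therefore attains a positive maximum $\bar\tau$.

If $\sigma_1^2=\infty$, then $q_t=0$ throughout, so consider trajectories with $z_1$ finite. Because $\tau g$ is increasing, $(z_t)$ is monotone and never crosses a fixed point of $\tau g$. By continuity, its limit is either a fixed point or $\infty$. Its direction is given by the sign of the strictly convex function

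$$D(z)=\tau g(z)-z=g(z)\Big(\tau-\frac z{g(z)}\Big).$$

*Case $\tau>\bar\tau$.* Here $D>0$ everywhere, so $z_t\to\infty$ and $q_t\to0$.

*Case $\tau<\bar\tau$.* Now $D$ is positive at $0$, negative at a maximizer of $z/g(z)$, and positive for large $z$. By strict convexity it has exactly two zeros $z_*<\bar z$, and it is negative between them and positive outside. Thus $z_t$

- rises to $z_*$ if $z_1\le z_*$;
- falls to $z_*$ if $z_*<z_1<\bar z$;
- stays at $\bar z$ if $z_1=\bar z$;
- rises to $\infty$ if $z_1>\bar z$.

Put $q_*=Q(z_*)$, $\bar q=Q(\bar z)$, and $\bar\sigma^2=(P\bar q)^{-b}$. Then $\bar z=\tau g(\bar z)=\tau\sqrt{1+\bar\sigma^2}$, and comparing this with $z_1=\tau\sqrt{1+\sigma_1^2}$ gives (4). By (2), the sets of initial rates $q_0$ leading to $0$, $\bar q$, and $q_*$ are $[0,\bar q)$, $\{\bar q\}$, and $(\bar q,1]$, respectively. Since $0<\bar q<q_*$, the states $0$ and $q_*$ are stable and $\bar q$ is not.

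*Case $\tau=\bar\tau$.* Now $D$ has minimum $0$, attained at a single point $z_*=\bar z$ by strict convexity. The list above still applies, with its second item empty, and gives (4) with $q_*=\bar q$. Every $q_0<\bar q$ leads to $0$, so $0$ is stable and $\bar q$ is not. ■

### Proof of Proposition 1

Write $g_P$ to show the dependence on $P$. If $P<P'$, then $g_{P'}<g_P$ pointwise. Evaluating at a maximizer of $z/g_P(z)$ gives $\bar\tau(P')>\bar\tau(P)$. If $\tau<\bar\tau(P)$, then $\tau g_{P'}(z)-z$ is negative at both fixed points of $\tau g_P$, so

$$z_*(P')<z_*(P)<\bar z(P)<\bar z(P').$$

The claims follow because $Q$ is strictly decreasing and $\bar\sigma^2=(\bar z/\tau)^2-1$. ■

### Proof of Proposition 2

The intervention restarts the process at $q_0=q$, so the first claim follows from (2) and (4). For the second, let the other group have size $P'$. It has a stable active state, so $\tau<\bar\tau(P')$. Then $q_*(P')>\bar q(P)$, by Theorem 1 if $P'=P$ and by Proposition 1 if $P'$ is larger or smaller than $P$. ■

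## Appendix B: Proof for Section 4

### Proof of Proposition 3

Since $\beta>0$, the function $V$ is strictly decreasing. For $n\le1$, integrating $-V'(u)/V(u)\ge\beta(1)/u$ over $[n,1]$ gives $V(n)\ge V(1)\,n^{-\beta(1)}$. Hence $g>1$ again increases strictly to $\infty$. Differentiating $g^2-1=V(PQ)$ gives (5) with $b$ replaced by $\beta(PQ(z))$, which is positive and nondecreasing in $z$. So $g'$ increases strictly to $\infty$, and Lemma 1 holds. The proof of Theorem 1 uses only that lemma and the fact that the variance is strictly decreasing in the previous hiring rate, so it applies with $V(Pq)$ in place of $(Pq)^{-b}$. ■
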